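# Limits of Delayed Projection under Almost Unconstrained Gradients: Lower Bounds, Tight Rates for Span Methods, and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Zhang showed that stochastic methods for linearly constrained problems can postpone their projections, at the price of a residual error caused by noise normal to the constraint. We study how small this error can be made in the setting of their first theorem: sample losses are convex and $L$-smooth, and the expected gradient at a feasible point is feasible. Suppose that the optimum is within distance $\Delta$ of the start, the noise there has tangent and normal parts $\sigma_V,\sigma_A\le L\Delta$, and the dimension is unrestricted. With $T$ samples and $R$ projections, the optimal error of linear-span methods with feasible output is, up to absolute constants,
$$\frac{L\Delta^2}{T}+\frac{\sigma_V\Delta}{\sqrt T}+\frac{L\Delta^2}{T}\left(\frac{\sigma_A^2T}{L^2\Delta^2}\right)^{2^{-\lceil R/2\rceil}}.$$
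Thus only every second projection improves the rate. For arbitrary randomized methods with a dimension-independent number of oracle calls, the lower bound holds with $R+1$ in place of $\lceil R/2\rceil$. Hence $\Theta(\log\log T)$ projections are necessary and sufficient to reach error $O(L\Delta^2/T)$ when $\sigma_V=0$ and $\sigma_A=L\Delta$. We also treat strongly convex objectives, and we derive a communication lower bound for span methods in federated optimization with identically distributed data.

## 1 Introduction

A linearly constrained problem (LCP) asks for the minimum of an expected loss $F(x)=\mathbb E F(x;\xi)$ over a subspace $V=\{x:A^\top x=0\}$. When projecting onto $V$ is much more expensive than evaluating a sample gradient, one wants to project as rarely as possible.

Li and Zhang [8] proposed delayed projected SGD (DP-SGD) and two variance-reduced variants for this purpose. Their analysis separates two kinds of noise. Noise tangent to $V$ causes the usual statistical error. Noise normal to $V$ causes a *residual error*, which depends on how often the method projects. Their Theorem 3.1 bounds both under the assumption of *almost unconstrained gradients*: $\nabla F(y)\in V$ for all $y\in V$. Under this assumption only noise drives gradient steps out of $V$, so it isolates the residual error.

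Other methods avoid projections by evaluating a constraint function at every step [3, 9]. Here, as in [8], projection is the only access to the constraint.

### 1.1 Examples of Almost Unconstrained Gradients

**Example 1: Distributed optimization with identical distributions.** Stack the parameters of $n$ devices and let $V$ be the consensus subspace. A projection is one averaging round. The assumption holds when all devices sample from the same distribution [8, Section 6].

**Example 2: Learning with a symmetry.** Let $F$ be invariant under a compact group of orthogonal maps, and let $V$ be the fixed subspace. A projection averages over the group. The gradient of $F$ at a fixed point is fixed, so the assumption holds even though individual losses need not be invariant.

### 1.2 Motivation

With a fixed number $R$ of projections, the guarantee for DP-SGD does not tend to zero as the number $T$ of samples grows. Neither does the guarantee for accelerated minibatch SGD [16].

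Existing lower bounds do not say what is possible in this regime. The bound of Arjevani and Shamir [1] relies on differences between local objectives. Woodworth et al. [14] treat identical distributions, but allow one query per sample, and they note that repeated queries can beat their bound. Lee et al. [7] allow repeated queries and prove that $\widetilde\Omega(\sqrt{\kappa/T}\log(1/\epsilon))$ communication rounds are needed, where $\kappa$ is the condition number and $T$ the local sample size. That bound is informative for ill-conditioned problems. Novoselov et al. [11] study sample reuse under interpolation, where the noise at the optimum vanishes.

We therefore ask for the best error attainable with $T$ reusable samples and $R$ projections.

### 1.3 Our Contribution

All results assume convex smooth losses, almost unconstrained gradients, and noise at most $L\Delta$ at the optimum. The lower bounds use high-dimensional instances.

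| Method | Error, omitting $\sigma_V\Delta/\sqrt T$ | Projections for error $O(L\Delta^2/T)$ |
|---|---|---|
| DP-SGD [8] | $\frac{L\Delta^2}{R}+\big(\frac{L\sigma_A^2\Delta^4}{TR}\big)^{1/3}$ | $T$ |
| Accelerated minibatch SGD on $V$ [16] | $\frac{L\Delta^2}{R^2}+\frac{L\Delta^2}{T}$ | $\sqrt T$ |
| Algorithm 1 | $\frac{L\Delta^2}{T}\big(1+\Lambda^{2^{-\lceil R/2\rceil}}\big)$ | $2\log_2\log_2T+O(1)$ |
| Lower bound, span methods | $\frac{L\Delta^2}{T}\big(1+\Lambda^{2^{-\lceil R/2\rceil}}\big)$ | $2\log_2\log_2T-O(1)$ |
| Lower bound, all methods of Definition 2.1 | $\frac{L\Delta^2}{T}\big(1+\Lambda^{2^{-R-1}}\big)$ | $\log_2\log_2T-O(1)$ |

*Table 1: The generally convex case, with $\Lambda=\sigma_A^2T/(L\Delta)^2$. The last column takes $\sigma_V=0$ and $\sigma_A=L\Delta$.*

- **Tight rates for span methods.** When $\sigma_V=0$ and $\sigma_A=L\Delta$, the optimal rates for $R=1,2,3,\dots$ are $T^{-1/2},T^{-1/2},T^{-3/4},T^{-3/4},T^{-7/8},\dots$. The lower bound allows unlimited computation on the samples and any number of vectors per projection round. The upper bound needs at most $2T$ gradients and one vector per round.
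- **Strongly convex objectives.** For fixed $R$, $\kappa\ge12$ and large $T$, the optimal residual error of span methods has order $(\sigma_A^2/L)(\kappa/T)^{\lceil R/2\rceil}$.
- **Arbitrary methods.** Leaving the span can save at most a factor of about two in the number of projections. We do not close this gap.

The main contribution is the hard instance. The algorithm combines the update of DP-SVRG [8], which builds on SVRG [6], with subsampled snapshots as in [5]. Smoothly gated chains and random rotations are standard lower-bound tools [2, 15]. Doubly logarithmic stage counts also occur in batched bandits [12] and finite-sum optimization [13].

## 2 The Problem Setup and Notation

Let $P$ be the orthogonal projection onto $V\subset\mathbb R^p$, and let $P_A=I-P$. Methods start at $0$. The letters $c,C$ denote positive absolute constants.

**Assumption 2.1 (Smoothness and convexity).** Every $F(\cdot;\xi)$ is convex and $L$-smooth on $\mathbb R^p$, and $F$ is $\mu$-strongly convex with $\mu\ge0$.

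**Assumption 2.2 (Noise at the optimum).** Some minimizer $x^*$ of $F$ on $V$ satisfies
$$\|x^*\|\le\Delta,\qquad \mathbb E\|P\nabla F(x^*;\xi)\|^2\le\sigma_V^2,\qquad \mathbb E\|P_A\nabla F(x^*;\xi)\|^2\le\sigma_A^2,$$
where $\sigma_V,\sigma_A\le L\Delta$.

**Assumption 2.3 (Almost unconstrained gradients).** $\nabla F(y)\in V$ for all $y\in V$.

We write $\mathcal E(x)=F(x)-F(x^*)$, $\kappa=L/\mu$ and $\Lambda=\sigma_A^2T/(L\Delta)^2\le T$.

**Definition 2.1.** A *$(T,R)$-method* is a possibly randomized algorithm that knows the parameters above and draws $T$ independent samples. It may adaptively evaluate the value and gradient of any drawn loss at any point. It accesses $V$ in at most $R$ rounds, in each of which it submits a list of vectors and receives their projections. It outputs a point $\hat y\in V$. The total number of evaluations and projected vectors is bounded by some finite $Q$ that does not depend on $p$.

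**Definition 2.2.** Call a subspace *closed* if the gradient of every drawn loss maps it into itself. Let $\mathcal S_0$ be the smallest closed subspace, and let $\mathcal S_r$ be the smallest closed subspace containing $\mathcal S_{r-1}+P\mathcal S_{r-1}$. A $(T,R)$-method is a *span method* if $\hat y\in\mathcal S_R$.

The methods of [8], with snapshots computed on the drawn samples, are span methods. Closed subspaces are also preserved by Hessian-vector products and exact proximal steps on the drawn losses.

## 3 Reducing the Residual Error with Few Projections

### 3.1 The Algorithm

Each stage after the first uses two projections. The first removes the normal noise from a snapshot gradient, and the second makes the output of the stage feasible.

> **Algorithm 1.** For $j=1,\dots,k$, with stage length $m=m_j$:
>
> 1. If $j\ge2$, average the gradients of $m$ fresh samples at $y_{j-1}$ and project the result to obtain $\tilde g$.
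> 2. For $t=0,\dots,m-1$, draw a fresh $\xi_t$ and set $x_{t+1}=x_t-\eta_tg_t$. Here $g_t=\nabla F(x_t;\xi_t)$ if $j=1$, and otherwise
> $$g_t=\nabla F(x_t;\xi_t)-\nabla F(y_{j-1};\xi_t)+\tilde g.$$
> 3. Set $y_j=P\bar x$, where $\bar x$ is a weighted average of $x_0,\dots,x_{m-1}$.
>
> Return $\hat y=y_k$.

This is a span method with $2k-1$ projections. Appendix B specifies the stage lengths, starting points, step sizes and weights.

### 3.2 Convergence Analysis

In both theorems, Assumptions 2.1–2.3 hold, $R\ge1$ and $k=\lceil R/2\rceil$. Algorithm 1 uses at most $T$ samples, $2T$ gradient evaluations and $R$ projections of single vectors.

**Theorem 3.1 (Generally convex case).** For $\mu=0$ and $T\ge16$, Algorithm 1 achieves
$$\mathbb E\,\mathcal E(\hat y)\le C\left(\frac{L\Delta^2}{T}+\frac{\sigma_V\Delta}{\sqrt T}+\frac{L\Delta^2}{T}\Lambda^{2^{-k}}\right).$$

**Theorem 3.2 (Strongly convex case).** For $\mu>0$ and $T\ge Ck\kappa$, Algorithm 1 achieves
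$$\mathbb E\,\mathcal E(\hat y)\le C\mu\Delta^2e^{-T/(Ck\kappa)}+\frac{C\sigma_V^2}{\mu T}+\frac{\sigma_A^2}{L}\left(\frac{Ck\kappa}{T}\right)^k.$$

The three terms in each bound correspond to the optimization, statistical and residual errors of [8].

## 4 Lower Bounds on the Residual Error

### 4.1 Main Results

Fix a $(T,R)$-method with $R\ge1$. Put $k=\lceil R/2\rceil$ if it is a span method, and $k=R+1$ otherwise.

**Theorem 4.1 (Generally convex case).** For $\mu=0$, some instance satisfying Assumptions 2.1–2.3 forces
$$\mathbb E\,\mathcal E(\hat y)\ge c\left(\frac{L\Delta^2}{T}+\frac{\sigma_V\Delta}{\sqrt T}+\frac{L\Delta^2}{T}\Lambda^{2^{-k}}\right).$$

**Theorem 4.2 (Strongly convex case).** Suppose $T\ge\kappa\ge12$ and $\sigma_V,\sigma_A\le\mu\Delta\sqrt T$. Some instance satisfying Assumptions 2.1–2.3 forces
$$\mathbb E\,\mathcal E(\hat y)\ge c\left(\frac{\sigma_V^2}{\mu T}+\frac{\sigma_A^2}{L}\left(\frac{c\kappa}{T}\right)^k\right).$$

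For span methods, Theorem 4.1 matches Theorem 3.1 uniformly in $R$. Theorem 4.2 matches Theorem 3.2 up to a factor depending only on $R$ and the exponentially small optimization error. The last column of Table 1 follows by solving $T^{2^{-k}}=O(1)$.

### 4.2 The Hard Instance

Both theorems come from one construction. It has levels $0,\dots,k$, where level $j$ has curvature $\lambda_j$ and offers a decrease of order $\varepsilon_j$.

**Proposition 4.1.** There is an absolute constant $c_0\in(0,1/3)$ with the following property. Let $k\ge1$, let $L/6\ge\lambda_0\ge\dots\ge\lambda_k>0$, and let $\varepsilon_0,\dots,\varepsilon_k>0$ satisfy
$$\varepsilon_{j+1}\le c_0\varepsilon_j\min\Big\{1,\frac{L}{T\lambda_{j+1}}\Big\},\qquad \sum_{j=0}^k\frac{\varepsilon_j}{\lambda_j}\le c_0\Delta^2,\qquad L\varepsilon_0\le\sigma_A^2.\tag{1}$$
Consider instances satisfying Assumptions 2.1–2.3 with $\mu=\lambda_k/2$ and $\sigma_V=0$.

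1. On one such instance, every span $(T,2k)$-method has $\mathcal E(\hat y)\ge\varepsilon_k/4$, whichever samples are drawn.
2. Every $(T,k-1)$-method has $\mathbb E\,\mathcal E(\hat y)\ge\varepsilon_k/4$ on some such instance.

The proof is in Appendix C. It rests on two ideas.

*Hiding a direction in the undrawn samples.* The instance has $N=2T$ losses. Let $e$ be a feasible unit vector, let $g_1,\dots,g_N$ be orthonormal and normal to $V$, and put $\bar g=N^{-1/2}\sum_ig_i$. Suppose that loss $i$ has gradient $-\delta(e+\bar g)+\delta\sqrt Ng_i$. The mean is $-\delta e$, which is feasible. However, $e+\bar g$ and the drawn $g_i$ span a subspace at a constant angle from $e$, so isolating $e$ takes a projection.

A move that decreases the objective by $\varepsilon$ can switch this noise on when $N\delta^2\lesssim L\varepsilon$. With curvature $\lambda'$, the new direction then offers a decrease of order $\delta^2/\lambda'$. This is the recursion in (1).

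*Charging a second projection.* The move that switches the noise on follows a direction that the method knows only approximately, so the method arrives slightly outside $V$. A mask uses this infeasibility to hide $e+\bar g$. One projection is needed to remove the mask, and another to isolate $e$.

The mask acts at a scale $\tau$ that can be far smaller than the distance to be travelled along $e$. A quadratic strong enough to restore convexity would destroy the decrease along $e$. We instead use $\delta\sqrt{\tau^2+\|z\|^2}$, whose curvature decays with $\|z\|$, together with a mask that widens at the matching rate.

## 5 Applications in Federated Optimization

Suppose that $n$ devices each draw $T\ge16$ samples from one distribution in order to minimize $f(x)=\mathbb Ef(x;\xi)$. The losses are convex and $L$-smooth, $\|x^*\|\le\Delta_0$, and $\mathbb E\|\nabla f(x^*;\xi)\|^2\le\sigma^2\le L^2\Delta_0^2$. Put $\Lambda=\sigma^2T/(L\Delta_0)^2$.

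In a *distributed span method*, each device works in the smallest subspace that is closed under its own sample gradients and contains everything it has received. In each round it may send any number of its vectors to all devices. The output is a linear combination of the devices' vectors.

**Corollary 5.1.** With $R\ge1$ averaging rounds, Algorithm 1 has expected error at most
$$C\left(\frac{L\Delta_0^2}{T}+\frac{\sigma\Delta_0}{\sqrt{nT}}+\frac{L\Delta_0^2}{T}\Lambda^{2^{-\lceil R/2\rceil}}\right).$$
Conversely, if $\Lambda^{2^{-R-1}}\ge2/c_0$, there is an instance on which every distributed span method with $R$ rounds has error at least $c(L\Delta_0^2/T)\Lambda^{2^{-R-1}}$, for every $n$.

For example, take $\sigma=L\Delta_0$. If $n\le T^{1-\theta}$ for a fixed $\theta\in(0,1)$, then $O(\log(2/\theta))$ rounds give the linear-speedup rate $\sigma\Delta_0/\sqrt{nT}$. If $n=T$, then $\Theta(\log\log T)$ rounds are necessary and sufficient for span methods to attain it. For comparison, the recent guarantee for Local MixVR [4] requires order $n$ rounds.

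## 6 Conclusion and Discussions

Under Assumptions 2.1–2.3, a constant number of projections already brings the convex residual error within any fixed power of $T$ of the floor $L\Delta^2/T$. Reaching that floor can require $\Theta(\log\log T)$ projections. Two questions remain.

**Methods outside the span class.** Such a method can project random vectors and use the resulting feasible directions to bypass our mask. We do not know whether a different instance forces two projections per level on every method.

**Many projections under strong convexity.** The residual terms in Theorems 3.2 and 4.2 differ by a factor of the form $(Ck)^k$ for span methods. This matters when $R$ grows with $T$.

# Appendix

## A Useful Lemmas

**Lemma A.1.** Under Assumptions 2.1–2.3, $\nabla F(x^*)=0$, and every $x\in\mathbb R^p$ satisfies
$$F(Px)\le F(x),\qquad \mathbb E\|\nabla F(x;\xi)-\nabla F(x^*;\xi)\|^2\le2L\mathcal E(x).$$

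*Proof.* The vector $\nabla F(x^*)$ lies in both $V$ and $V^\perp$. Convexity gives $F(x)\ge F(Px)+\langle\nabla F(Px),P_Ax\rangle=F(Px)$. Finally, every convex $L$-smooth $\phi$ satisfies [10, Theorem 2.1.5]
$$\|\nabla\phi(x)-\nabla\phi(x^*)\|^2\le2L\big[\phi(x)-\phi(x^*)-\langle\nabla\phi(x^*),x-x^*\rangle\big].$$
Apply this to each loss and take expectations. ∎

**Lemma A.2 (Standard sampling bounds).** Every $(T,R)$-method has worst-case expected error at least $c\min\{\sigma_V\Delta/\sqrt T,\ \sigma_V^2/(\mu T)\}$. If $\mu=0$, the second entry is read as $+\infty$, and the error is also at least $cL\Delta^2/T$.

*Proof.* Take $V=\mathbb R$, and let $\xi$ be Bernoulli with mean $\pi=1/(2T)$. For the first claim, assume $\sigma_V>0$, put $a=\sigma_V\sqrt\pi$ and $\lambda=\max\{\mu,a/\Delta\}\le L$, and use the losses $\frac\lambda2x^2\pm(a/\pi)\xi x$. For the second claim, use $\frac L2\xi(x\pm\Delta)^2$. Both families satisfy the assumptions.

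With probability at least $1/2$, all drawn samples are zero and reveal nothing about the sign. Averaging over the sign gives expected errors at least $a^2/(4\lambda)$ and $\pi L\Delta^2/4$, respectively. ∎

## B Proof of the Upper Bounds

### B.1 Descent Lemma

Put $\varepsilon_0=\sigma_A^2/L$. For $j\ge1$, let $\varepsilon_j$ be a deterministic upper bound on $\mathbb E\,\mathcal E(y_j)$. Within stage $j$, write
$$s^2=\sigma_V^2+L\varepsilon_{j-1},\qquad d_t=\mathbb E\|x_t-x^*\|^2,\qquad e_t=\mathbb E\,\mathcal E(x_t).$$

**Lemma B.1.** If $\eta_t\le1/(6L)$, then
$$d_{t+1}\le(1-\mu\eta_t)d_t-\eta_te_t+4\eta_ts\sqrt{d_t/m}+18\eta_t^2s^2.\tag{2}$$
In stage 1 the square-root term can be omitted.

*Proof.* Let $j\ge2$, $y=y_{j-1}$ and $\zeta=\tilde g-\nabla F(y)$. By Assumption 2.3, $\tilde g$ is unbiased for $\nabla F(y)$ given $y$. Lemma A.1 therefore gives
$$m\,\mathbb E\|\zeta\|^2\le\mathbb E\|P\nabla F(y;\xi)\|^2\le2\sigma_V^2+4L\varepsilon_{j-1}\le4s^2.$$
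Decompose
$$g_t=[\nabla F(x_t;\xi_t)-\nabla F(x^*;\xi_t)]-[\nabla F(y;\xi_t)-\nabla F(x^*;\xi_t)-\nabla F(y)]+\zeta.$$
The second bracket is centered. Hence $g_t$ has conditional mean $\nabla F(x_t)+\zeta$, and
$$\mathbb E\|g_t\|^2\le6Le_t+6L\varepsilon_{j-1}+12s^2/m\le6Le_t+18s^2.$$
In stage 1 the same conclusions hold with $\zeta=0$, since $\mathbb E\|g_t\|^2\le4Le_t+2s^2$.

Now expand $\|x_t-\eta_tg_t-x^*\|^2$. Use $\mathbb E\langle\nabla F(x_t),x_t-x^*\rangle\ge e_t+\mu d_t/2$, and bound the term in $\zeta$ by Cauchy–Schwarz. ∎

### B.2 Proof of Theorem 3.1

We may assume $k\le\lceil\log_2\log_2T\rceil$, because that many stages already give $\Lambda^{2^{-k}}\le2$. Then $2^{k+1}\le T$. The lengths $m_j=\lfloor2^{j-k-2}T\rfloor$ satisfy $m_j\ge2^{j-k-3}T$ and $2\sum_jm_j\le T$.

In every stage take $x_0=0$, uniform weights, and $\eta=\min\{1/(6L),\ \Delta/(s\sqrt m)\}$. Let $D^2=\max_{t\le m}d_t$. Summing (2) gives, for $r\le m$,
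$$d_r+\eta\sum_{t<r}e_t\le19\Delta^2+4\Delta D.$$
Thus $D\le7\Delta$ and $\eta\sum_{t<m}e_t\le47\Delta^2$. By Jensen's inequality and Lemma A.1, we may take
$$\varepsilon_j=47\big(6L\Delta^2/m_j+s\Delta/\sqrt{m_j}\big).$$

Put $\theta_j=\varepsilon_jT/(L\Delta^2)$ and $b=\sigma_V\sqrt T/(L\Delta)$. Then $\theta_0=\Lambda$, and for an absolute $C_1\ge1$,
$$\theta_j\le C_12^{k-j}\big(1+b+\sqrt{\theta_{j-1}}\big).$$
Induction gives $\theta_j\le9C_1^24^{k-j}(1+b+\Lambda^{2^{-j}})$. The case $j=k$ is the theorem. ∎

### B.3 Proof of Theorem 3.2

Take $m_j=\lfloor T/(4k)\rfloor$ for $j<k$ and $m_k=\lfloor T/4\rfloor$. All lengths are at least $\kappa$. Put $t_0=24\kappa$ and $\eta_t=4/(\mu(t+t_0))$. Since $4s\sqrt{d_t/m}\le\mu d_t/2+8s^2/(\mu m)$, inequality (2) gives
$$e_t\le\frac\mu4\big[(t+t_0-2)d_t-(t+t_0)d_{t+1}\big]+\frac{8s^2}{\mu m}+\frac{72s^2}{\mu(t+t_0)}.$$
Use the weights $t+t_0-1$, whose sum is at least $m^2/2$. The weighted brackets telescope, so
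$$\mathbb E\,\mathcal E(y_j)\le\frac{288\kappa^2\mu d_0}{m^2}+\frac{152s^2}{\mu m}.$$

For $j\ge2$, start at $y_{j-1}$. Then $\mu d_0\le2\varepsilon_{j-1}\le2s^2/L$. For $j=1$, start from the result of $m_1$ preliminary SGD steps of size $1/(6L)$ from $0$. Lemma B.1 then gives $\mu d_0\le\mu\Delta^2e^{-m_1/(6\kappa)}+3s^2/L$.

Consequently, with $q_j=C_2\kappa/m_j$ for an absolute $C_2$, we may take
$$\varepsilon_j=q_j\big(\sigma_V^2/L+\varepsilon_{j-1}\big)+288\mu\Delta^2e^{-m_1/(6\kappa)}\,\mathbf 1_{j=1}.$$
The condition $T\ge Ck\kappa$ ensures $q_j\le1/2$. Unrolling gives
$$\varepsilon_k\le288\mu\Delta^2e^{-m_1/(6\kappa)}+2q_k\sigma_V^2/L+\varepsilon_0\prod_jq_j,$$
which is the claimed bound. ∎

## C Proof of the Lower Bounds

### C.1 The Construction

Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define $h$ by $h(0)=h'(0)=0$ and $h''(t)=\chi(t^2)$. Then $h'(t)=t$ on $[-1,1]$, and $|h'|\le\sqrt2$.

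Let $\alpha\le1/9$ be a small positive absolute constant, chosen in Lemma C.1. Put $c_0=\alpha^6/40$ and $N=2T$. Append $\lambda_{k+1}=\lambda_k$ and any $\varepsilon_{k+1}>0$ satisfying the first condition in (1).

**Coordinates.** The space is the orthogonal sum of levels $j=0,\dots,k$. Level $j$ has three blocks, with components $u_j,v_j,w_j$, and we write $z_j=(v_j,w_j)$. We omit $j$ when the level is clear. The blocks have orthonormal bases
$$\{e_u,g_{u,i}\},\qquad\{e_v,g_{v,i},g'_{v,i}\},\qquad\{e_w,g_{w,i}\},\qquad i=1,\dots,N.$$
The subspace $V$ is spanned by the vectors $e_u,e_v,e_w$ of all levels. Put
$$a_i=g_{u,i}+2g_{v,i},\qquad b_i=g'_{v,i}+g_{w,i}.$$
A bar denotes $N^{-1/2}\sum_i$. For example, $\bar a=\bar g_u+2\bar g_v$.

**Parameters.** At level $j$, set $\lambda=\lambda_j$, $\lambda'=\lambda_{j+1}$, $\varepsilon=\varepsilon_j$, and
$$\beta=\sqrt{\lambda\varepsilon},\qquad\delta=\sqrt{\lambda'\varepsilon_{j+1}/\alpha^5},\qquad\tau=\frac\delta\lambda,\qquad\nu=\frac{\delta\sqrt N}{\alpha\varepsilon},\qquad\rho(z)=\sqrt{\tau^2+\|z\|^2}.$$
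Condition (1) implies
$$9\delta^2\le\lambda'\varepsilon\le\beta^2,\qquad\alpha\varepsilon\nu^2=\frac{N\delta^2}{\alpha\varepsilon}\le\frac L{20}.\tag{3}$$

**The intended optimum.** Define $x^*\in V$ by
$$\lambda u^*=\beta e_u,\qquad\big(\lambda'+\delta/\rho(z^*)\big)z^*=\delta(2e_v+\alpha e_w).\tag{4}$$
The second equation has a unique solution because its left side is the gradient of a strongly convex function. Taking norms gives $\delta/\lambda'\le\|z^*\|\le3\delta/\lambda'$ and $\|w^*\|\ge\alpha\|z^*\|/3$. Therefore
$$\lambda\|u^*\|^2=\varepsilon,\qquad\lambda'\|z^*\|^2\le\varepsilon,\qquad\lambda_{j+1}\|w_j^*\|^2\ge\varepsilon_{j+1}/\alpha^2.\tag{5}$$
Moreover, $\|x^*\|^2\le(1+18\alpha^{-5})\sum_{j\le k}\varepsilon_j/\lambda_j\le\Delta^2$.

**Gates and mask.** Let $\psi_0\equiv1$. For $j\ge1$, let
$$\psi_j=\chi\big(8\|w_{j-1}-w_{j-1}^*\|^2/\|w_{j-1}^*\|^2\big).$$
This vanishes when $\|w_{j-1}-w_{j-1}^*\|\ge\|w_{j-1}^*\|/2$. At level $j$ define
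$$\begin{aligned}
\gamma&=\psi_j\,\chi\big(\alpha^2(\lambda\|u\|^2+\lambda'\|z\|^2)/\varepsilon\big),\\
\Gamma&=\psi_j\,\big[1-\chi(4\lambda\|u\|^2/\varepsilon)\big]\,\chi(\lambda'\|z\|^2/\varepsilon),\\
\omega&=1-\chi\big(24\|P_Au\|^2/\tau^2\big),\\
M&=\chi\big(6(\|P_Av\|^2+\tau^2\omega)/\rho^2\big).
\end{aligned}$$
These functions and their products are smooth with values in $[0,1]$. Each therefore has zero gradient wherever its value is $0$ or $1$.

**The losses.** The sample $i$ is uniform on $\{1,\dots,N\}$, and
$$F(x;i)=\sum_{j=0}^k(B_j-D_j+H_{j,i}),$$
where
$$\begin{aligned}
B_j&=\tfrac\lambda2\|u\|^2+\tfrac{\lambda'}2\|z\|^2+\delta\rho,\\
D_j&=\gamma\,\langle\beta e_u+2\delta e_v+\delta\bar a,x\rangle+\alpha\delta\,\Gamma M\,\langle e_w+\bar b,x\rangle,\\
H_{j,i}&=\alpha\varepsilon\big[h(\gamma+\nu\langle a_i,x\rangle)+h(\Gamma+\alpha\nu\langle b_i,x\rangle)\big].
\end{aligned}$$

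### C.2 Curvature Lemma

Dots denote derivatives along a fixed direction $\dot x$. Write $B=\sum_jB_j$.

**Lemma C.1.** If $\alpha$ is a sufficiently small absolute constant, then for all $x$ and $i$,
$$\tfrac12\ddot B\le\ddot F(x;i)\le L\|\dot x\|^2.$$

*Proof.* Constants in this proof do not depend on $\alpha$ or on the dimension. At level $j$ put
$$|\dot x|_j^2=\lambda\|\dot w_{j-1}\|^2+\lambda\|\dot u\|^2+\lambda'\|\dot z\|^2,$$
omitting the first term when $j=0$.

*The gates.* For a Euclidean seminorm $\|\cdot\|_\circ$, the first and second derivatives of $\chi(\|x-x_0\|_\circ^2/s)$ are bounded by $C\|\dot x\|_\circ/\sqrt s$ and $C\|\dot x\|_\circ^2/s$. Together with (5) and the product rule, this gives
$$|\dot\gamma|\le\frac{C\alpha|\dot x|_j}{\sqrt\varepsilon},\qquad|\ddot\gamma|\le\frac{C\alpha^2|\dot x|_j^2}{\varepsilon},\qquad|\dot\Gamma|\le\frac{C|\dot x|_j}{\sqrt\varepsilon},\qquad|\ddot\Gamma|\le\frac{C|\dot x|_j^2}{\varepsilon}.\tag{6}$$
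Likewise, $|\dot\omega|\le C\|\dot u\|/\tau$ and $|\ddot\omega|\le C\|\dot u\|^2/\tau^2$.

*The first term of $D_j$.* Let $\ell$ be its linear factor. By (3), $|\dot\ell|\le C\sqrt\varepsilon\,|\dot x|_j$, and $|\ell|\le C\varepsilon/\alpha$ on the support of $\gamma$. By (6), the second derivative of $\gamma\ell$ is at most $C\alpha|\dot x|_j^2$ in absolute value.

*The masked term.* Let $\phi=M\langle e_w+\bar b,z\rangle$. With $y=(t,z)$, it is the value at $t=\tau$ of
$$\Phi(y,\omega)=\langle e_w+\bar b,z\rangle\,\chi\big(6(\|P_Av\|^2+t^2\omega)/\|y\|^2\big).$$
This function is positively homogeneous of degree one in $y$. Its derivatives up to order two are bounded by $C$ when $\|y\|=1$ and $\omega\in[0,1]$. Thus $\|\nabla_y\Phi\|\le C$ and $\|\nabla_y^2\Phi\|\le C/\rho$, and Euler's identity gives $\nabla_y^2\Phi\,y=0$.

Let $\dot y=(0,\dot z)$, and let $\dot y_\perp$ be its component orthogonal to $y$. Then
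$$|\nabla_y^2\Phi[\dot y,\dot y]|\le C\|\dot y_\perp\|^2/\rho=C\ddot\rho,\qquad\ddot\rho\ge\tau^2\|\dot z\|^2/\rho^3.$$
Differentiation in $\omega$ produces a factor $t^2/\|y\|^2$. Hence
$$|\partial_\omega\Phi|+|\partial_\omega^2\Phi|\le C\tau^2/\rho,\qquad\|\nabla_z\partial_\omega\Phi\|\le C\tau^2/\rho^2.$$
The chain rule now gives $|\dot\phi|\le C(\|\dot z\|+\|\dot u\|)$ and
$$|\ddot\phi|\le C\left(\ddot\rho+\frac{\tau\|\dot z\|\|\dot u\|}{\rho^2}+\frac{\|\dot u\|^2}{\rho}\right)\le C\left(\ddot\rho+\frac{\|\dot u\|^2}{\tau}\right).$$
The last step uses $\tau\|\dot z\|/\rho^2\le\sqrt{\ddot\rho/\rho}$ and $\rho\ge\tau$.

On the support of $\Gamma$ we have $|\phi|\le C\|z\|\le C\sqrt{\varepsilon/\lambda'}$. Using (3), $\lambda'\le\lambda$ and $\delta/\tau=\lambda$, we obtain there
$$\delta|\phi|\le C\varepsilon,\qquad\delta|\dot\phi|\le C\sqrt\varepsilon\,|\dot x|_j,\qquad\delta|\ddot\phi|\le C(\delta\ddot\rho+|\dot x|_j^2).$$
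Combining these bounds with (6) and the bound for $\gamma\ell$ gives
$$|\ddot D_j|\le C\alpha(|\dot x|_j^2+\delta\ddot\rho).$$

*The noise terms.* Since $0\le h''\le1$ and $|h'|\le\sqrt2$, (3) and (6) give
$$-C\alpha|\dot x|_j^2\le\ddot H_{j,i}\le C\alpha|\dot x|_j^2+\tfrac L{10}\big(\langle a_i,\dot x\rangle^2+\langle b_i,\dot x\rangle^2\big).$$
For fixed $i$, the vectors $a_i,b_i$ of all levels are orthogonal and have squared norm at most $5$. Also, $\sum_j(|\dot x|_j^2+\delta_j\ddot\rho_j)\le2\ddot B$. For small $\alpha$ we conclude that
$$\tfrac12\ddot B\le\ddot F(x;i)\le\tfrac32\ddot B+\tfrac L2\|\dot x\|^2.$$
Finally, $\delta\ddot\rho\le\lambda\|\dot z\|^2$ implies $\ddot B\le2\lambda_0\|\dot x\|^2\le\frac L3\|\dot x\|^2$. ∎

### C.3 Residual Lemma

**Lemma C.2.** The instance satisfies Assumptions 2.1–2.3 with $\mu=\lambda_k/2$ and $\sigma_V=0$. For every $x$,
$$\mathcal E(x)\ge\tfrac14\sum_j\big(\lambda_j\|u_j-u_j^*\|^2+\lambda_{j+1}\|z_j-z_j^*\|^2\big).\tag{7}$$

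*Proof.* Assumption 2.1 follows from Lemma C.1. At a feasible point, $M=1$, $\nabla M=0$ and $\langle a_i,x\rangle=\langle b_i,x\rangle=0$. The gradients of $B_j$, $\gamma$ and $\Gamma$ are feasible there. Since $h'(t)=t$ on $[0,1]$,
$$P_A\nabla F(x;i)=\sum_j\delta\big[\gamma(\sqrt Na_i-\bar a)+\alpha\Gamma(\sqrt Nb_i-\bar b)\big].$$
This has mean zero, which is Assumption 2.3. By (3) and (1), its second moment is at most
$$6\sum_jN\delta_j^2\le\tfrac{3}{10}\alpha L\sum_j\varepsilon_j\le L\varepsilon_0\le\sigma_A^2.$$

At $x^*$, (5) gives $\gamma=\Gamma=1$ at every level, so their gradients vanish. Equation (4) then gives $P\nabla F(x^*;i)=0$ for every $i$. Thus $\sigma_V=0$ and $\nabla F(x^*)=0$. Integrating the lower bound in Lemma C.1 proves (7). ∎

### C.4 Proof of Proposition 4.1 for Span Methods

Let $S$ be the set of drawn indices, so $|S|\le N/2$. At a given level, let $G_u=\operatorname{span}\{g_{u,i}:i\in S\}$, and define $G_v,G_w$ in the same way. Put $G'=\operatorname{span}\{b_i:i\in S\}$ and
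$$W_u=G_u+\mathbb R(\beta e_u+\delta\bar g_u),\qquad W_v=G_v+\mathbb R(e_v+\bar g_v),\qquad W_w=G_w+\mathbb R(e_w+\bar g_w).$$

The part of each $\bar g$ supported outside $S$ has squared norm at least $1/2$. A vector in $G'$ has half of its squared norm in the $v$-block. Together with $\delta\le\beta$, this gives
$$\|P_Au\|^2\ge\frac{\delta^2}{3\beta^2}\|u\|^2\quad(u\in W_u),\qquad\|P_Av\|^2\ge\tfrac13\|z\|^2\quad(z\in W_v\oplus G').\tag{8}$$

Let $g^\circ$ be the part of $\bar g_w$ supported outside $S$, and let $o$ be the unit vector parallel to $\|g^\circ\|^2e_w-g^\circ$. Then
$$o\perp W_w,\qquad\langle o,w^*\rangle=\frac{\|g^\circ\|\,\|w^*\|}{\sqrt{1+\|g^\circ\|^2}}\ge\frac{\|w^*\|}{\sqrt3}.\tag{9}$$
In particular, $\psi_{j+1}=0$ whenever $w_j\in W_w$.

Let $X_{<j}$ be the sum of all levels below $j$. Using the subspaces of level $j$, define
$$\begin{aligned}
U_{2j}&=X_{<j}\oplus W_u\oplus W_v\oplus G',\\
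U_{2j+1}&=X_{<j}\oplus(u_j\text{-block})\oplus(v_j\text{-block})\oplus W_w.
\end{aligned}$$
Since $PG'=\{0\}$, we have $U_r+PU_r\subset U_{r+1}$.

**Lemma C.3.** Every $U_r$ is closed in the sense of Definition 2.2.

*Proof.* Let $x\in U_r$ with $r\in\{2j,2j+1\}$, and let $i\in S$. The terms of levels below $j$ have gradients in $X_{<j}$. At a level $l>j$, the components $u_l,z_l$ vanish, and $\psi_l=0$ by (9). Since $h'(0)=0$, the terms of that level have zero gradient. It remains to examine level $j$.

If $r=2j+1$, only the $w_j$-component of the gradient is restricted. It is a combination of $w$, $e_w+\bar g_w$ and $g_{w,i}$, so it lies in $W_w$.

If $r=2j$, we claim that $\Gamma M=0$. Suppose $\Gamma\ne0$. Then $\|u\|^2>\beta^2/(4\lambda^2)$, so (8) gives $\|P_Au\|^2>\tau^2/12$ and hence $\omega=1$. The second inequality in (8) shows that the argument of $\chi$ in $M$ is at least $2$. Thus $M=0$.

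The masked term therefore has zero gradient. The rest of the gradient is a combination of a vector in $X_{<j}$ and the vectors
$$u,\quad z,\quad a_i,\quad b_i,\quad(\beta e_u+\delta\bar g_u)+2\delta(e_v+\bar g_v).$$
All of these lie in $U_{2j}$. ∎

By induction, $\mathcal S_r\subset U_r$. The output of a span $(T,2k)$-method lies in $U_{2k}\cap V$, so (8) forces $u_k=0$. Then (5) and (7) give $\mathcal E(\hat y)\ge\varepsilon_k/4$. ∎

### C.5 Proof of Proposition 4.1 for Arbitrary Methods

Enlarge each $w$-block to dimension $2d$, with $d$ feasible and $d$ normal directions. The defining formulas and Lemmas C.1 and C.2 are unchanged. Apply an independent Haar-distributed orthogonal map $O_j$ to each $w_j$-block, rotating both the losses and $V$. We let $d\to\infty$ with $T$, $k$ and the query bound $Q$ fixed.

Call the time after round $r$ and before the next round *phase $r$*, where $0\le r\le k-1$. In an *ideal run*, evaluations in phase $r$ are answered with $\psi_l$ replaced by $0$ for all $l>r$. Projections are answered correctly.

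**Claim.** Fix $j\le k-1$. In the ideal run, any point chosen in phases $0,\dots,j$ satisfies $\|w_j-w_j^*\|\ge\|w_j^*\|/2$ with probability tending to one.

*Proof.* Condition on the samples, the method's randomness, and all $O_l$ with $l\ne j$. Before phase $j$, evaluations depend on $O_j$ only through the vectors $g_{w,i}$ with $i\in S$. In phase $j$ they also depend on $q=e_w+g^\circ$. The run through phase $j$ is therefore determined by revealing, in this order:

1. the vectors $g_{w,i}$ with $i\in S$;
2. the $w_j$-components of the answers in rounds $1,\dots,j$;
3. the vector $q$.

Let $K$ be spanned by the vectors in items 1 and 2 and the $w_j$-components of the corresponding projection queries. Then $\dim K\le T+2Q$.

The subspace $K$ is determined by $V$ and item 1. Given these, $e_w$ and $g^\circ/\|g^\circ\|$ are uniform unit vectors in subspaces of dimension at least $d-T$. Writing $\Pi_K$ for the projection onto $K$, we obtain
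$$\mathbb E\|\Pi_Ke_w\|^2+\mathbb E\|\Pi_Kg^\circ\|^2\le\frac{2(T+2Q)}{d-T}.$$
Thus $\Pi_Ko$ and $\Pi_Kq$ tend to zero in probability. Put $K'=K+\mathbb Rq$. Since $o\perp q$ and $\|q\|\ge1$, the projection $\Pi_{K'}o$ also tends to zero.

Given the revealed data, the law of $O_j$ is invariant under left multiplication by orthogonal maps that fix $K'$ pointwise. This follows by induction over the revealed vectors. Each is an equivariant function of $O_j$ for the group fixing the earlier vectors and the current query. Conditioning on its value preserves invariance under the stabilizer of that value.

Consequently, for any $w$ determined by the revealed data, the conditional expectation satisfies
$$\mathbb E\langle(I-\Pi_{K'})o,w\rangle^2\le\frac{\|w\|^2}{2d-T-2Q-1}.$$
On the event $\|w\|\le2\|w^*\|$, it follows that $\langle o,w\rangle\to0$ in probability. The claim then follows from (9), because $1/\sqrt3>1/2$. If $\|w\|>2\|w^*\|$, it is immediate. ∎

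Take a union bound over the levels, the at most $Q$ evaluation points, and the output. For large $d$, all these conclusions hold together with probability at least $1/2$. On that event, every replaced gate has zero value and zero gradient at the queried point, so the real and ideal runs coincide.

The output then satisfies $\|w_{k-1}-w_{k-1}^*\|\ge\|w_{k-1}^*\|/2$. By (5) and (7), its error is at least $\varepsilon_k/(16\alpha^2)\ge\varepsilon_k$. Hence some fixed choice of rotations gives expected error at least $\varepsilon_k/2$. ∎

### C.6 Proof of Theorems 4.1 and 4.2

The worst-case error is at least the largest of the separate lower bounds. By Lemma A.2, it therefore suffices to produce the residual terms.

*Generally convex case.* If $\Lambda^{2^{-k}}<2/c_0$, the residual term is $O(L\Delta^2/T)$ and Lemma A.2 suffices. Otherwise set
$$\lambda_j=\frac{c_0L}{2T}\Lambda^{2^{-j}},\qquad\varepsilon_j=c_0\lambda_j\Delta^2\,2^{j-k-1}.\tag{10}$$
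The $\lambda_j$ decrease, and $\lambda_0\le L/6$ because $\Lambda\le T$. For $j<k$,
$$\frac{\varepsilon_{j+1}}{\varepsilon_j}=2\Lambda^{-2^{-j-1}}=\frac{c_0L}{T\lambda_{j+1}}\le c_0.$$
Also $\sum_j\varepsilon_j/\lambda_j\le c_0\Delta^2$ and $L\varepsilon_0\le L^2\Delta^2\Lambda/T=\sigma_A^2$. Proposition 4.1 applies with
$$\varepsilon_k=\frac{c_0^2}{4}\,\frac{L\Delta^2}{T}\,\Lambda^{2^{-k}}.$$

*Strongly convex case.* We may assume $\sigma_A>0$. Take $\lambda_0=L/6$, $\lambda_j=2\mu$ for $j\ge1$, and
$$\varepsilon_j=\frac{c_0\sigma_A^2}{12L}\left(\frac{c_0\kappa}{2T}\right)^j.$$
The first and third conditions in (1) are immediate. For the second,
$$\sum_j\frac{\varepsilon_j}{\lambda_j}\le\frac{c_0\sigma_A^2}{2L^2}+\frac{c_0^2\sigma_A^2}{24\mu^2T}\le c_0\Delta^2.$$
Proposition 4.1 gives a $\mu$-strongly convex instance with expected error at least $\varepsilon_k/4$. ∎

## D Appendix for Section 5

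*Proof of Corollary 5.1.* For the upper bound, take $F(x;\xi)=\sum_{l=1}^nf(x^{(l)};\xi^{(l)})$ and let $V$ be the consensus subspace. The devices' gradients at the optimum are independent and centered. Assumptions 2.1–2.3 therefore hold with $\Delta^2=n\Delta_0^2$, $\sigma_V^2=\sigma^2$ and $\sigma_A^2=n\sigma^2$. Apply Theorem 3.1 and divide by $n$.

For the lower bound, use the losses of Appendix C with the parameters (10), $k=R+1$, $\Delta=\Delta_0$ and $\sigma_A=\sigma$. By Lemma C.2, $x^*$ is the unconstrained minimizer and the total noise there is at most $\sigma$.

We claim that after $r$ rounds each device works in the subspace $U_{2r}$ built from its own sample set. For $r=0$ this is Lemma C.3. If it holds for $r$, then all messages in the next round lie in $X_{<r+1}$, which is contained in every device's $U_{2r+2}$. Lemma C.3 completes the induction.

After $R$ rounds, every vector on every device has $u_k=0$. By (5) and (7), the error is at least $\varepsilon_k/4$. ∎
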